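# Distribution Compression without Matrix Concentration

Claude

*Autonomous unpublished manuscript*

## Abstract

The Compress++ procedure of Shetty, Dwivedi, and Mackey (2022) turns a quadratic-time thinning algorithm into a near-linear-time one and loses at most a factor of 4 in its maximum mean discrepancy (MMD) guarantee. The original proof converts the error into a matrix martingale and relies on noncommutative concentration. We give a short, self-contained proof whose only geometric tools are Pythagoras' theorem and the triangle inequality. The idea is to append to the running error one extra coordinate for each halving step still to come. The length of the padded vector is then a scalar supermartingale that ends at the MMD. Under the original hypotheses, the proof yields smaller constants and removes a factor of $\sqrt{\log(n+1)}$. As a result, kernel thinning with Compress++ attains the factor-4 guarantee in $\mathcal O(n\log^2 n)$ time, down from $\mathcal O(n\log^3 n)$.

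## 1 Introduction

Distribution compression replaces a large sample by a few points that give nearly the same averages. It is most useful when each retained point triggers an expensive computation. Kernel thinning (KT; Dwivedi and Mackey, 2021, 2022) finds accurate summaries of this kind, but its cost is quadratic in the sample size. Shetty, Dwivedi, and Mackey (2022), hereafter SDM, removed this obstacle with two meta-procedures, Compress and Compress++, which call a slow thinning algorithm only on small inputs. Their main theorem shows that the errors of these many calls largely cancel. We give a simpler proof of that theorem.

**Problem setup.** Let $\mathbf k$ be a kernel with reproducing kernel Hilbert space $\mathcal H_{\mathbf k}$. We wish to reduce a sequence $\mathcal S_{\rm in}$ of $n$ points to a coreset $\mathcal S_{\rm out}$ of $\sqrt n$ points with small maximum mean discrepancy,

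$$
\mathrm{MMD}_{\mathbf k}(\mathcal S_{\rm in},\mathcal S_{\rm out})
\triangleq \sup_{\|f\|_{\mathbf k}\le1}|\mathbb P_{\mathcal S_{\rm in}}f-\mathbb P_{\mathcal S_{\rm out}}f|
=\|\mathbb P_{\mathcal S_{\rm in}}\mathbf k-\mathbb P_{\mathcal S_{\rm out}}\mathbf k\|_{\mathbf k}. \tag{1}
$$

Here $\mathbb P_{\mathcal S}$ is the empirical distribution of $\mathcal S$, and $\mathbb P_{\mathcal S}\mathbf k\triangleq\frac1{|\mathcal S|}\sum_{x\in\mathcal S}\mathbf k(x,\cdot)$.

**Our contributions.** We reprove and sharpen SDM's MMD guarantees for Compress and Compress++, including the factor of 4 (their Thms. 2 and 4 and Rem. 7). The difficulty lies in Thm. 2. SDM prove it in six lemmas, using a square root of the kernel matrix, a self-adjoint dilation, Rademacher symmetrization, and an extension of a matrix inequality of Tropp (2012) that rests on Lieb's concavity theorem.

We use one lemma and prove it from scratch. Let $D_1,\dots,D_N$ be the weighted errors of the halving calls, and let $b_i$ bound the root mean square norm of $D_i$ given the past. We follow the length of the padded vector

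$$
(D_1+\dots+D_i;\ 0,\dots,0,b_{i+1},\dots,b_N).
$$

This length starts at $(\sum_i b_i^2)^{1/2}$ and ends at the MMD. By Pythagoras it has no upward drift, and by the triangle inequality its $i$-th step has size at most $\|D_i\|+b_i$. A scalar Chernoff bound completes the proof. For completeness, we also include SDM's runtime and single-function guarantees, with essentially their short arguments. Our theorem numbers match theirs.

Later work builds on SDM's MMD guarantees (Domingo-Enrich et al., 2023; Li et al., 2024) or bounds the MMD under different hypotheses, through directional sub-Gaussianity and the kernel spectrum (Carrell et al., 2025). Closest to our proof is the literature on vector martingales. The dilation method, with its logarithmic dependence on dimension, also appears in Jin et al. (2019). Dimension-free inequalities are known as well, and up to constants the *statement* of our Lem. 1 is the Hilbert-space case of a result of Juditsky and Nemirovski (2008).

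One could shorten SDM's proof by quoting such an inequality, but each of the following routes needs its own geometric argument in addition to the scalar estimates.

- Pinelis (1994) bounds the second derivative of $\cosh\|\cdot\|$ along lines. Juškevičius and Šileikis (2026) prove a related convex comparison for bounded increments.
- Kallenberg and Sztencel (1991) construct a planar martingale with the same norms.
- Juditsky and Nemirovski (2008), whose proof is nearest to ours, smooth the norm, bound the gradient and the Taylor remainder of the smoothed function, and tune the smoothing parameter.
- Rakhlin and Sridharan (2015) and Cutkosky and Mehta (2021) compare the norm pathwise with a scalar martingale. For unbounded increments, this leaves a random quadratic variation to be controlled separately.

Padding needs no derivative of a norm, coupling, smoothing parameter, or quadratic variation bound. It does borrow two ideas. The padded length is the potential that Abernethy et al. (2008) use for online linear games on a ball. Bounding scalar increments by vector increments through the triangle inequality goes back to Yurinskii (1974) for independent sums.

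Sec. 2 gives the definitions, Secs. 3 and 4 state the guarantees, and Sec. 5 concludes. The complete proof of the main theorem occupies Apps. A, C, and E.

**Notation.** We abbreviate $\mathbb P_{\mathcal S_{\rm in}}$ to $\mathbb P_{\rm in}$. An algorithm Alg has output $\mathcal S_{\rm Alg}$ with empirical distribution $\mathbb P_{\rm Alg}$. The subscripts H, T, C, and C++ stand for Halve, Thin, Compress, and Compress++. Logarithms without a base are natural.

## 2 Thinning and Halving Algorithms

The following definitions are SDM's. Every call to an algorithm uses fresh randomness, and each guarantee is required to hold for every input of the given size.

**Definition 1 (Thinning and halving algorithms).** An *$\alpha$-thinning algorithm* maps $n$ points, possibly at random, to $\lfloor n/\alpha\rfloor$ points. A *halving algorithm* selects exactly $\lfloor n/2\rfloor$ of its $n$ input points.

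**Definition 2 (Sub-Gaussian thinning algorithm).** For a function $f$, write $\mathrm{Alg}\in\mathcal G^f(\nu)$ if, on inputs of size $n$,

$$
\mathbb E\big[e^{\lambda(\mathbb P_{\rm in}f-\mathbb P_{\rm Alg}f)}\mid\mathcal S_{\rm in}\big]\le e^{\lambda^2\nu^2(n)/2}\quad\text{for all }\lambda\in\mathbb R.
$$

**Definition 3 ($\mathbf k$-sub-Gaussian thinning algorithm).** Write $\mathrm{Alg}\in\mathcal G_{\mathbf k}(a,v)$, with *shift* $a$ and *parameter* $v$, if, on inputs of size $n$,

$$
\Pr\big[\mathrm{MMD}_{\mathbf k}(\mathcal S_{\rm in},\mathcal S_{\rm Alg})\ge a_n+v_n\sqrt t\mid\mathcal S_{\rm in}\big]\le e^{-t}\quad\text{for all }t\ge0. \tag{2}
$$

The *$\mathbf k$-sub-Gaussian error* is $\varepsilon_{\rm Alg}(n)\triangleq\max(a_n,v_n)$.

Condition (2) forces $a_n,v_n\ge0$ and $a_n+v_n>0$. It remains true if $a_n$ or $v_n$ is increased.

**Example 1 (Kernel thinning).** We quote the guarantee of Dwivedi and Mackey (2022, Thms. 2–4) in the form given by SDM (Ex. 2). It is used only in Ex. 2 below. The algorithm $\mathrm{KT}(\delta)$ thins $s$ points to $n_{\rm out}$ points with $\Theta(s^2)$ kernel evaluations. For each input there is an event $\mathcal E$ of probability at least $1-\delta/2$ such that $\Pr[\mathcal E,\ \mathrm{MMD}_{\mathbf k}\ge a_s+v_s\sqrt t]\le e^{-t}$ for all $t\ge0$, where

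$$
a_s=\frac{C_a\sqrt{\|\mathbf k_{\rm split}\|_\infty}}{n_{\rm out}},\qquad
v_s=\frac{C_v\mathfrak M}{n_{\rm out}}\sqrt{\|\mathbf k_{\rm split}\|_\infty\log\frac{6n_{\rm out}\log_2(s/n_{\rm out})}{\delta}}.
$$

Here $C_a$ and $C_v$ are constants, $\mathbf k_{\rm split}$ is KT's auxiliary kernel, and $\mathfrak M\ge1$ depends on $\mathbf k_{\rm split}$ and the input. ■

## 3 Compress

Fix an integer oversampling parameter $\mathfrak g\ge0$ and an input size $n>4^{\mathfrak g}$ that is a power of 4. Compress (Alg. 1) returns $2^{\mathfrak g}\sqrt n$ points. We write

$$
m\triangleq\log_4n-\mathfrak g\qquad\text{and}\qquad \ell_n\triangleq2^{\mathfrak g+1}\sqrt n
$$

for its number of halving levels and the size of its largest Halve input.

> **Algorithm 1: Compress** (SDM)
>
> **Input:** halving algorithm Halve, parameter $\mathfrak g$, point sequence $\mathcal S$
>
> 1. If $|\mathcal S|=4^{\mathfrak g}$, return $\mathcal S$.
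> 2. Split $\mathcal S$ in any way into $\mathcal S_1,\dots,\mathcal S_4$ of equal size.
> 3. Run Compress on each $\mathcal S_j$ to obtain $\widetilde{\mathcal S}_j$.
> 4. Concatenate $\widetilde{\mathcal S}_1,\dots,\widetilde{\mathcal S}_4$ into $\widetilde{\mathcal S}$ and return $\mathrm{Halve}(\widetilde{\mathcal S})$.

### 3.1 Integration error and runtime guarantees for Compress

The first guarantee follows from unrolling the recursion (App. B).

**Theorem 1 (Runtime and integration error of Compress; SDM).** *If Halve has runtime $r_{\rm H}$, then Compress has runtime*

$$
r_{\rm C}(n)=\sum_{k=0}^{m-1}4^kr_{\rm H}(\ell_n2^{-k}).
$$

*If $\mathrm{Halve}\in\mathcal G^f(\nu_{\rm H})$, then $\mathrm{Compress}\in\mathcal G^f(\nu_{\rm C})$ with $\nu_{\rm C}^2(n)=\sum_{k=0}^{m-1}4^{-k}\nu_{\rm H}^2(\ell_n2^{-k})$.*

### 3.2 MMD guarantees for Compress

The next result, proved in App. C, shows that the halving errors also cancel uniformly over the unit ball of $\mathcal H_{\mathbf k}$.

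**Theorem 2 (MMD guarantees for Compress).** *Let $\mathrm{Halve}\in\mathcal G_{\mathbf k}(a,v)$, where $sa_s$ and $sv_s$ are non-decreasing in $s$, and assume $\mathbb E[\mathbb P_{\rm H}\mathbf k\mid\mathcal S_{\rm in}]=\mathbb P_{\rm in}\mathbf k$. Then $\mathrm{Compress}\in\mathcal G_{\mathbf k}(\sigma,4\sigma)$ for*

$$
\sigma_n\triangleq(a_{\ell_n}+v_{\ell_n})\sqrt{\log_4n-\mathfrak g}. \tag{3}
$$

**Remark 1 (Recovering the original guarantee).** Under the same hypotheses, SDM's Thm. 2 has shift $4\sqrt2\,\sigma_n\sqrt{\log(n+1)}$ and parameter $4\sqrt2\,\sigma_n$. Both exceed ours, so Thm. 2 implies their result.

**Remark 2 (Symmetrization).** As SDM observe, a fair coin can decide between the selected half and the discarded half. This multiplies $\mathbb P_{\rm in}-\mathbb P_{\rm H}$ by an independent random sign, which makes Halve unbiased and leaves its MMD unchanged.

## 4 Compress++

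Compress++ (Alg. 2) passes the output of Compress to a second algorithm, Thin, which need not be unbiased.

> **Algorithm 2: Compress++** (SDM)
>
> **Input:** parameter $\mathfrak g$, halving algorithm Halve, $2^{\mathfrak g}$-thinning algorithm Thin, sequence $\mathcal S_{\rm in}$ of size $n$
>
> 1. Run Compress on $\mathcal S_{\rm in}$ to obtain $\mathcal S_{\rm C}$, of size $\ell_n/2$.
> 2. Return $\mathcal S_{\rm C++}=\mathrm{Thin}(\mathcal S_{\rm C})$, of size $\sqrt n$.

### 4.1 Integration error and runtime guarantees for Compress++

The runtimes of the two stages add, as do their squared sub-Gaussian parameters (App. D).

**Theorem 3 (Runtime and integration error of Compress++; SDM).** *In the notation of Thm. 1, if Thin has runtime $r_{\rm T}$, then $r_{\rm C++}(n)=r_{\rm C}(n)+r_{\rm T}(\ell_n/2)$. If $\mathrm{Halve}\in\mathcal G^f(\nu_{\rm H})$ and $\mathrm{Thin}\in\mathcal G^f(\nu_{\rm T})$, then Compress++ belongs to $\mathcal G^f(\nu_{\rm C++})$ with $\nu^2_{\rm C++}(n)=\nu^2_{\rm C}(n)+\nu^2_{\rm T}(\ell_n/2)$.*

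**Remark 3 (Near-linear runtime).** If $r_{\rm H}(s),r_{\rm T}(s)\le s^2$, then $r_{\rm C++}(n)\le4^{\mathfrak g}(4m+1)n$. If both are at most $s^\tau$ for a fixed $\tau>2$, summing a geometric series gives $r_{\rm C++}(n)=\mathcal O((4^{\mathfrak g}n)^{\tau/2})$.

### 4.2 MMD guarantees for Compress++

We now state the main theorem, which is proved in App. E. Let

$$
\rho\triangleq\frac{2^{\mathfrak g}\,\varepsilon_{\rm H}(\ell_n)}{\varepsilon_{\rm T}(\ell_n/2)}
$$

be the ratio of the Halve and Thin errors after each is multiplied by its output size.

**Theorem 4 (MMD guarantees for Compress++).** *Let Halve satisfy the hypotheses of Thm. 2, and let $\mathrm{Thin}\in\mathcal G_{\mathbf k}(a',v')$. Then Compress++ belongs to $\mathcal G_{\mathbf k}(\widehat a,\widehat v)$ with*

$$
\widehat v_n\triangleq4\sigma_n+v'_{\ell_n/2}\qquad\text{and}\qquad
\widehat a_n\triangleq\sigma_n+a'_{\ell_n/2}+\widehat v_n\sqrt{\log2}. \tag{4}
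$$

*In particular,*

$$
\varepsilon_{\rm C++}(n)\le4\,\varepsilon_{\rm T}(\ell_n/2)\qquad\text{whenever}\qquad2^{\mathfrak g}\ge4\rho\sqrt m. \tag{5}
$$

**Remark 4 (The factor of 4 with less oversampling).** SDM's Thm. 4 is (4) with $\sigma_n$ and $4\sigma_n$ replaced by the larger values in Rem. 1. Their Rem. 7 obtains the factor of 4 when $2^{\mathfrak g}\ge8.5\rho\log(n+1)$, which implies the condition in (5) because $\sqrt m\le m\le\log(n+1)$. Thus Thm. 4 contains both statements. For bounded $\rho$, it permits $4^{\mathfrak g}=\mathcal O(\log n)$, so quadratic-time inputs yield $\mathcal O(n\log^2n)$ runtime.

**Example 2 (KT-Compress++).** Let $n\ge4^4$ and $\mathfrak g=\lceil\log_4\log_4n\rceil+2$. As in SDM's Ex. 6, use symmetrized KT for Halve and KT for Thin, here with failure parameter $\delta/n$ in every call. Take $\mathfrak M$ to be the largest value of the factor in Ex. 1 over the possible inputs to these calls, and set

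$$
K\triangleq\sqrt{\|\mathbf k_{\rm split}\|_\infty}\,\max\Big(C_a,\ C_v\mathfrak M\sqrt{\log(6n^2/\delta)}\Big).
$$

App. F shows that Compress++ uses $\mathcal O(n\log^2n)$ kernel evaluations and that, for each $t\ge0$,

$$
\mathrm{MMD}_{\mathbf k}(\mathcal S_{\rm in},\mathcal S_{\rm C++})\le\frac{4K(1+\sqrt t)}{\sqrt n}
$$

with probability at least $1-\delta/2-e^{-t}$. ■

## 5 Discussion and Conclusions

The MMD guarantees for Compress and Compress++ follow from a scalar Chernoff bound for the length of one padded vector. The argument also separates the two logarithms in the original bound. The factor $\sqrt{\log(n+1)}$ came from the dimension of the dilation matrices and is unnecessary. The factor $\sqrt m$ reflects the algorithm itself: the halving errors are orthogonal in mean square, so the contributions of the $m$ levels add. Removing it would seem to require halving calls that correct one another's errors. We have not tried to optimize the constants.

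# Appendix

## A Additional Definitions and Notation

We condition on $\mathcal S_{\rm in}$ throughout. At recursion depth $k\in\{0,\dots,m-1\}$, Compress makes $4^k$ calls to Halve, each on $\ell_n2^{-k}$ points. Number all Halve calls $1,\dots,N$ in order of execution. Call $i$ has input $\mathcal A_i$, output $\mathcal B_i$, a deterministic depth $k_i$, and input size $s_i\triangleq\ell_n2^{-k_i}$.

Let $\mathcal F_{i-1}$ be the history just before call $i$, including $\mathcal A_i$, and let $\mathcal F_N$ be the full history of Compress. Write $\mathbb E_{i-1}$ and $\Pr_{i-1}$ for conditioning on $\mathcal F_{i-1}$. Since call $i$ uses fresh randomness, the assumptions on Halve apply to it given $\mathcal F_{i-1}$.

Like SDM, we begin by writing the total error as a sum over calls. In Alg. 1 we have $\mathbb P_{\mathcal S}=\frac14\sum_j\mathbb P_{\mathcal S_j}$ and $\mathbb P_{\widetilde{\mathcal S}}=\frac14\sum_j\mathbb P_{\widetilde{\mathcal S}_j}$, so

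$$
\mathbb P_{\mathcal S}-\mathbb P_{\mathrm{Halve}(\widetilde{\mathcal S})}
=\big(\mathbb P_{\widetilde{\mathcal S}}-\mathbb P_{\mathrm{Halve}(\widetilde{\mathcal S})}\big)+\frac14\sum_{j=1}^4\big(\mathbb P_{\mathcal S_j}-\mathbb P_{\widetilde{\mathcal S}_j}\big).
$$

The base case has no error, so iterating gives

$$
\mathbb P_{\rm in}-\mathbb P_{\rm C}=\sum_{i=1}^N4^{-k_i}(\mathbb P_{\mathcal A_i}-\mathbb P_{\mathcal B_i}). \tag{6}
$$

## B Proof of Thm. 1: Runtime and integration error of Compress

Adding the costs of the $4^k$ calls at each depth $k$ gives $r_{\rm C}$. For the error, apply (6) to $f$ and use Def. 2 conditionally for $i=N,\dots,1$:

$$
\mathbb E\,e^{\lambda(\mathbb P_{\rm in}f-\mathbb P_{\rm C}f)}\le\exp\Big(\frac{\lambda^2}2\sum_{i=1}^N16^{-k_i}\nu_{\rm H}^2(s_i)\Big)=e^{\lambda^2\nu_{\rm C}^2(n)/2}.\qquad\square
$$

## C Proof of Thm. 2: MMD guarantees for Compress

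We apply the following lemma, proved in App. C.1, to the sum (6).

**Lemma 1 (Tail bound for a vector martingale).** *Let $D_1,\dots,D_N$ be random vectors in a Euclidean space $V$, adapted to a filtration $(\mathcal F_i)$. Suppose that, for constants $\alpha_i,\beta_i\ge0$ with $b_i\triangleq\alpha_i+\beta_i>0$,*

$$
\mathbb E_{i-1}D_i=0\qquad\text{and}\qquad{\Pr}_{i-1}\big[\|D_i\|\ge\alpha_i+\beta_i\sqrt t\big]\le e^{-t}\quad\text{for all }t\ge0.
$$

*If $\sigma\ge(\sum_ib_i^2)^{1/2}$, then $\Pr\big[\|\sum_iD_i\|\ge\sigma+4\sigma\sqrt t\big]\le e^{-t}$ for all $t\ge0$.*

Let $V\subseteq\mathcal H_{\mathbf k}$ be the span of $\{\mathbf k(x,\cdot):x\in\mathcal S_{\rm in}\}$, and set $D_i\triangleq4^{-k_i}(\mathbb P_{\mathcal A_i}-\mathbb P_{\mathcal B_i})\mathbf k$. By (1) and (6),

$$
\mathrm{MMD}_{\mathbf k}(\mathcal S_{\rm in},\mathcal S_{\rm C})=\Big\|\sum_iD_i\Big\|_{\mathbf k}.
$$

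Unbiasedness and (2) give the hypotheses of Lem. 1 with $\alpha_i=4^{-k_i}a_{s_i}$ and $\beta_i=4^{-k_i}v_{s_i}$. Since $s(a_s+v_s)$ is non-decreasing, $b_i\le2^{-k_i}(a_{\ell_n}+v_{\ell_n})$. The $4^k$ calls at depth $k$ therefore contribute at most $(a_{\ell_n}+v_{\ell_n})^2$ to $\sum_ib_i^2$. There are $m$ depths, so Lem. 1 applies with $\sigma=\sigma_n$ and gives the theorem. $\square$

### C.1 Proof of Lem. 1: Tail bound for a vector martingale

**Padding.** In the orthogonal sum $V\oplus\mathbb R^N$, define

$$
W_i\triangleq(D_1+\dots+D_i;\ 0,\dots,0,b_{i+1},\dots,b_N)\qquad\text{and}\qquad X_i\triangleq\|W_i\|-\|W_{i-1}\|.
$$

Then $\|W_0\|\le\sigma$ and $\|W_N\|=\|\sum_iD_i\|$, so it suffices to show that $\Pr[\sum_iX_i\ge4\sigma\sqrt t]\le e^{-t}$.

**Size of a step.** Given $\mathcal F_{i-1}$, the norm $\|D_i\|$ is stochastically dominated by $\alpha_i+\beta_i\sqrt T$, where $T$ is a standard exponential variable and $\mathbb ET^q=q!$. The triangle inequality gives $|X_i|\le\|W_i-W_{i-1}\|\le\|D_i\|+b_i$. Minkowski's inequality now yields, for every integer $q\ge1$,

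$$
\big(\mathbb E_{i-1}\|D_i\|^{2q}\big)^{\frac1{2q}}\le b_i\,(q!)^{\frac1{2q}}
\qquad\text{and hence}\qquad
\big(\mathbb E_{i-1}X_i^{2q}\big)^{\frac1{2q}}\le2b_i\,(q!)^{\frac1{2q}}. \tag{7}
$$

**Drift of a step.** Expand $\|W_i\|^2$. The cross term has conditional mean zero because $\mathbb E_{i-1}D_i=0$, so (7) with $q=1$ gives

$$
\mathbb E_{i-1}\|W_i\|^2=\|W_{i-1}\|^2+\mathbb E_{i-1}\|D_i\|^2-b_i^2\le\|W_{i-1}\|^2.
$$

By Jensen's inequality, $\mathbb E_{i-1}X_i\le0$.

**Chernoff bound.** What remains is a standard scalar calculation (compare Boucheron et al., 2013, Sec. 2.3). From $e^{-u}\ge1-u$ we get $e^u\le u+(e^u+e^{-u}-1)$. Hence, for $\lambda\ge0$,

$$
\mathbb E_{i-1}e^{\lambda X_i}
\le1+2\sum_{q\ge1}\frac{\lambda^{2q}\,\mathbb E_{i-1}X_i^{2q}}{(2q)!}
\le1+\sum_{q\ge1}\frac{(2\lambda b_i)^{2q}}{q!}
=e^{4\lambda^2b_i^2}.
$$

The first inequality uses $\mathbb E_{i-1}X_i\le0$, and the second uses (7) and $(2q)!\ge2(q!)^2$. Successive conditioning gives $\mathbb E\,e^{\lambda\sum_iX_i}\le e^{4\lambda^2\sigma^2}$. Markov's inequality with $\lambda=\sqrt t/(2\sigma)$ then yields

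$$
\Pr\Big[\sum_iX_i\ge4\sigma\sqrt t\Big]\le e^{4\lambda^2\sigma^2-4\lambda\sigma\sqrt t}=e^{-t}.\qquad\square
$$

## D Proof of Thm. 3: Runtime and integration error of Compress++

Compress++ adds one call to Thin on $\ell_n/2$ points, which gives the runtime. For the error, write $\mathbb P_{\rm in}-\mathbb P_{\rm C++}=(\mathbb P_{\rm in}-\mathbb P_{\rm C})+(\mathbb P_{\rm C}-\mathbb P_{\rm C++})$. Apply Def. 2 to the second term given $\mathcal F_N$, and then Thm. 1 to the first. $\square$

## E Proof of Thm. 4: MMD guarantees for Compress++

By (1),

$$
\mathrm{MMD}_{\mathbf k}(\mathcal S_{\rm in},\mathcal S_{\rm C++})\le\mathrm{MMD}_{\mathbf k}(\mathcal S_{\rm in},\mathcal S_{\rm C})+\mathrm{MMD}_{\mathbf k}(\mathcal S_{\rm C},\mathcal S_{\rm C++}).
$$

Apply Thm. 2 to the first term and the assumption on Thin to the second, each with $t+\log2$ in place of $t$. Outside an event of probability at most $2e^{-t-\log2}=e^{-t}$, the sum is strictly less than

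$$
\sigma_n+a'_{\ell_n/2}+\widehat v_n\sqrt{t+\log2}\ \le\ \widehat a_n+\widehat v_n\sqrt t.
$$

This proves (4).

For (5), write $\varepsilon\triangleq\varepsilon_{\rm T}(\ell_n/2)$. The condition on $\mathfrak g$ gives

$$
\sigma_n\le2\sqrt m\,\varepsilon_{\rm H}(\ell_n)=2\sqrt m\,\rho\,2^{-\mathfrak g}\varepsilon\le\varepsilon/2.
$$

Therefore $\widehat v_n\le3\varepsilon$ and $\widehat a_n\le(\tfrac32+3\sqrt{\log2})\,\varepsilon\le4\varepsilon$, where the last step uses $\log2<25/36$. $\square$

## F Proof of Ex. 2: KT-Compress++

Every call has $n_{\rm out}\log_2(s/n_{\rm out})\le s\le n$, so it satisfies the guarantee of Ex. 1 with shift and parameter both equal to $K/n_{\rm out}$. With these values the monotonicity hypothesis holds, $\rho=1$, and $\mathfrak g$ satisfies the condition in (5). The runtime follows from Rem. 3.

Let $\mathcal E_i$ and $\mathcal E_{\rm T}$ be the events of Ex. 1 for the $i$-th Halve call and the Thin call. Each symmetrizing sign is independent of its KT run, so $\mathbf 1_{\mathcal E_i}D_i$ has conditional mean zero. It also satisfies the tail hypothesis of Lem. 1. The arguments of Apps. C and E therefore show that

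$$
\Big\|\sum_i\mathbf 1_{\mathcal E_i}D_i\Big\|_{\mathbf k}+\mathbf 1_{\mathcal E_{\rm T}}\,\mathrm{MMD}_{\mathbf k}(\mathcal S_{\rm C},\mathcal S_{\rm C++})\le\frac{4K(1+\sqrt t)}{\sqrt n}
$$

with probability at least $1-e^{-t}$. There are $N+1\le n$ events, each failing with probability at most $\delta/(2n)$. With probability at least $1-\delta/2$ they all occur, and the left side then bounds $\mathrm{MMD}_{\mathbf k}(\mathcal S_{\rm in},\mathcal S_{\rm C++})$. A union bound gives the claim. $\square$
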